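# Best-Arm Identification without the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what many arms cost in the stopping rules used for fixed-confidence best-arm identification with Gaussian rewards. These rules stop when one of $K$ arms has beaten all the others in a sequential two-sample test, and they are meant to be correct under any sampling rule. The standard analysis runs the test at level $\delta/(K-1)$, which adds $\ln(K-1)$ to the stopping threshold. Experiments often drop this term without a guarantee.

We show that the cost is governed by the largest ratio $\kappa$ allowed between the sample sizes of the loser and the winner of a comparison. If $\kappa=1$, a test of level $\alpha$ leads to an error of at most $\alpha+\alpha^{4/3+o(1)}$, for any number of arms and any adaptive sampling rule. The exponent is exact, and the error is at most $2\alpha$ when $\alpha\le0.05$. For all $\kappa\ge1$, $K\ge2$ and $\delta\le0.1$, we find the required critical value up to an additive absolute constant. In particular, the optimal coefficient of $\ln K$ in the threshold is $(\sqrt\kappa-1)^2/(\kappa+1)$.

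As case studies, we obtain an explicit threshold for Chernoff's stopping rule that is free of $K$, provided that the rule stops only at a most-pulled arm. It agrees with the threshold used in experiments up to lower-order terms. We also obtain sign tests, with no correction for $K$, for arbitrary stochastically ordered arms.

## 1 Introduction

*Best-arm identification* is the problem of finding, by adaptive sampling, which of $K$ distributions has the largest mean. In the fixed-confidence version, an algorithm must be wrong with probability at most $\delta$. Following Garivier and Kaufmann (2016), many algorithms are built from two separate parts. A *sampling rule* chooses the arms, and a *stopping rule*, going back to Chernoff (1959), waits until one arm has beaten every other arm in a likelihood-ratio test. The threshold of this test is chosen so that the answer is correct whatever the sampling rule does. The threshold is therefore shared by Track-and-Stop, Top Two algorithms and many others, and their stopping times are roughly proportional to it.

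The standard thresholds come from a union bound over the $K-1$ wrong answers, so they contain a term $\ln(K-1)$ (Garivier and Kaufmann, 2016; Kaufmann and Koolen, 2021). De Heide (2026) examines this union bound from the viewpoint of multiple testing and notes that it is still present in standard calibrations. Experiments, on the other hand, are often run with the threshold
$$\ln\frac{1+\ln t}{\delta},\tag{1.1}$$
where $t$ is the number of pulls. Garivier and Kaufmann (2016, Section 6) proposed (1.1), describing it as "not (yet) allowed by theory", and it remains in use (e.g., Bandyopadhyay et al., 2024). This leaves the question of whether, and when, a stopping rule that works with every sampling rule can avoid paying for $K$.

Two lines of work remove the cost in other settings. In *rank verification*, an unadjusted test of the winner against the runner-up is valid when the sample sizes are fixed in advance and equal (Gutmann and Maymin, 1987; Hung and Fithian, 2019). In the bandit literature, some algorithms avoid $\ln K$ by designing sampling and stopping together (Karnin et al., 2013; Jamieson et al., 2014). Neither gives a guarantee for an arbitrary sampling rule.

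Our goal is to answer the question for Gaussian arms, and our main contribution is a reduction from the error on $K$ arms to the level of a test on two arms. We order the arms by their means and use the fact that the $i$-th arm can be recommended only after beating $i-1$ arms that are at least as good. We then show that no sequential test makes these simultaneous wins more likely than a fixed-sample $z$-test of the same level, with sample sizes in ratio $\kappa$.

Table 1 summarizes the consequence for Chernoff's rule. For fixed $\delta$, it gives the infimum of the coefficients $\rho$ for which a threshold $\rho\ln K+O(1+\ln\ln t)$ can be correct under every sampling rule. The union bound is necessary for the unrestricted rule, and one check on the pull counts removes it entirely.

| Requirement for stopping at arm $i$ | Optimal coefficient of $\ln K$ |
|---|---|
| None | $1$ |
| No arm has more than $\kappa$ times the pulls of $i$ | $(\sqrt\kappa-1)^2/(\kappa+1)$ |
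| No arm has more pulls than $i$ | $0$ (no dependence on $K$) |

*Table 1: The cost of $K$ arms (Theorems 5.5 and 5.8).*

Section 2 defines the problem, and Section 3 reviews existing guarantees. Section 4 states the reduction and the three conditions it needs. Section 5 verifies the conditions for specific tests and proves matching lower bounds. Section 6 discusses limitations, and Appendix A contains the remaining proofs.

## 2 Preliminaries

**Problem definition.** There are $K\ge2$ arms. The $n$-th pull of arm $i$ reveals $X_{i,n}\sim\mathcal N(\mu_i,1)$, and all rewards are independent. We write $X_i$ for the reward sequence of arm $i$, $N_i(t)$ for its number of pulls after $t$ steps, and $\hat\mu_i(t)$ for its empirical mean. A sampling rule chooses each arm from the past, possibly at random. A stopping rule consists of a stopping time $\tau$ and a recommendation $\hat\imath$. The *error* is
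$$\mathbb P\{\tau<\infty,\ \mu_{\hat\imath}<\max_j\mu_j\}.$$
We call a stopping rule *$\delta$-correct* if its error is at most $\delta$ for every $\mu\in\mathbb R^K$ and every sampling rule.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $z_\alpha\doteq\Phi^{-1}(1-\alpha)$, and $Z\sim\mathcal N(0,1)$. The symbols $\xi,\xi',\xi_1,\xi_2,\dots$ denote independent sequences of i.i.d. standard normal variables. The mean of the first $n$ entries of a sequence $x$ is $\bar x_n$.

**Pairwise tests.** A *pairwise test* is a family of Borel sets $A_{n,m}$ of pairs of sequences $(x,y)$, where $A_{n,m}$ depends only on $x_1,\dots,x_n$ and $y_1,\dots,y_m$. With $A\doteq\bigcup_{n,m}A_{n,m}$, its *level* is $\mathbb P\{(\xi,\xi')\in A\}$. Note that the level accounts for all pairs of sample sizes at once.

Arm $i$ *has beaten* arm $j$ at time $t$ if $(X_i,X_j)\in A_{n,m}$ for some $n\le N_i(t)$ and $m\le N_j(t)$. A stopping rule is *based on* the test if, whenever it stops, the recommended arm has beaten every other arm. This definition is permissive: different opponents may be beaten at different times, and on initial segments of their rewards.

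A *boundary test* is given by critical values $c(n,m)\in(0,\infty]$ through
$$A_{n,m}\doteq\Big\{(x,y):\bar x_n-\bar y_m\ge c(n,m)\sqrt{1/n+1/m}\Big\}.$$
For $\kappa\ge1$, it is *$\kappa$-balanced* if $c(n,m)=\infty$ whenever $m>\kappa n$.

**Chernoff's rule.** Once every arm has been pulled, let
$$\Lambda_{ij}(t)\doteq\frac{(\hat\mu_i(t)-\hat\mu_j(t))_+^2}{2\,(1/N_i(t)+1/N_j(t))}.$$
*Chernoff's rule* with threshold $\beta>0$ stops and recommends $i$ as soon as $\Lambda_{ij}(t)\ge\beta(t)$ for all $j\ne i$. The *$\kappa$-balanced Chernoff rule* also requires $N_j(t)\le\kappa N_i(t)$ for all $j$. This requirement concerns only the moment of stopping, and places no restriction on the sampling rule.

## 3 Existing guarantees

The results in this section serve as points of comparison. Our proofs do not use them.

### 3.1 Thresholds for arbitrary sampling rules

A wrong recommendation must have beaten a best arm. Hence a rule based on a boundary test of level $\alpha$ has error at most $(K-1)\alpha$. The same union bound, combined with mixture martingales, gives the standard Gaussian threshold.

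**Theorem 3.1** (Kaufmann and Koolen, 2021; as stated by Jourdan and Degenne, 2023, Lemma 2.1)**.** *There is an explicit function $\mathcal C_G(x)\approx x+\ln x$ such that Chernoff's rule is $\delta$-correct with*
$$\beta(t)=2\,\mathcal C_G\Big(\frac12\ln\frac{K-1}{\delta}\Big)+4\ln\Big(4+\ln\frac t2\Big).$$

### 3.2 Rank verification

With fixed and equal sample sizes, the factor $K-1$ can be replaced by $2$.

**Theorem 3.2** (Gutmann and Maymin, 1987)**.** *Pull each arm $n$ times, with $n$ fixed. Recommend the empirically best arm if the two-sided $z$-test of level $\delta$ against the runner-up rejects. Then the error is at most $\delta$.*

Bofinger (1988) studied the one-sided version. Hung and Fithian (2019) extended Theorem 3.2 to exponential families, and Sood (2025) to Gaussian vectors with general covariance. These are statements about a single look at a fixed design. As Lemma 5.7 will show, the unadjusted test can fail badly when sample sizes are chosen adaptively.

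## 4 Reducing $K$ arms to two

Our bounds are expressed through the function
$$G_{K,\kappa}(\alpha)\doteq\sum_{k=1}^{K-1}\mathbb E\Big[\Phi\big(\sqrt\kappa\,Z-\sqrt{1+\kappa}\,z_\alpha\big)^k\Big],\qquad K\in\{2,3,\dots,\infty\}.$$
The first term equals $\alpha$. The $k$-th term is the probability that one arm beats $k$ others of the same mean in level-$\alpha$ $z$-tests, when each opponent has $\kappa$ times its sample size. We state the reduction first and then introduce its conditions. The proof is in Appendix A.

**Lemma 4.1.** *If a pairwise test satisfies Conditions 1, 2 and 3, then every stopping rule based on it is $G_{K,\kappa}(\alpha)$-correct.*

The first condition says that having the lower mean never helps an arm to win, so that ties are the worst case. Here $\mathbf 1$ is the all-ones sequence.

**Condition 1.** If $a\le a'$ and $(x+a\mathbf 1,\ y+a'\mathbf 1)\in A$, then $(x,y)\in A$.

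The second condition is the guarantee for two arms.

**Condition 2.** The level of the test is at most $\alpha\in(0,1)$.

Let $r(x)\doteq\mathbb P\{(x,\xi')\in A\}$ be the probability that the sequence $x$ beats a fresh opponent. Condition 1 bounds the error by $\sum_{k<K}\mathbb E[r(\xi)^k]$, and Condition 2 bounds the first term of this sum. The other terms could be just as large, for instance if the test ignored $y$. The last condition excludes this. It says that whatever the winner gains from a perturbation of its rewards, it could also gain from a perturbation of comparable size in the opponent's rewards. Let $A^T\doteq\bigcup_{n,m\le T}A_{n,m}$, viewed as a subset of $\mathbb R^T\times\mathbb R^T$.

**Condition 3.** For every $T$ and $h\in\mathbb R^T$ there is $h'\in\mathbb R^T$ with $\|h'\|_2^2\le\kappa\|h\|_2^2$ such that, for all $x,y\in\mathbb R^T$,
$$(x+h,\ y)\in A^T\ \Longrightarrow\ (x,\ y-h')\in A^T.$$

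As an illustration, take a boundary test with a single finite critical value, at $(n,\kappa n)$. Let the first $\kappa n$ entries of $h'$ equal $\bar h_n$ and the others be zero. Then $\|h'\|_2^2=\kappa n\bar h_n^2\le\kappa\|h\|_2^2$. For a sequential test, one vector $h'$ has to serve all pairs of sample sizes. We will see that this costs nothing extra.

## 5 Case studies

Section 5.1 verifies the conditions for boundary tests. Sections 5.2 and 5.3 evaluate the resulting bound for $\kappa=1$ and for general $\kappa$, with matching lower bounds. Section 5.4 treats non-Gaussian arms.

### 5.1 Boundary tests

To verify Condition 3, we view running means as a function of $1/n$ and take a running maximum.

**Lemma 5.1.** *Every $\kappa$-balanced boundary test satisfies Conditions 1 and 3.*

*Proof.* Condition 1 holds because the shifts change $\bar x_n-\bar y_m$ by $a-a'\le0$.

For Condition 3, fix $h\in\mathbb R^T$. Let $g:[0,\infty)\to\mathbb R$ be the linear interpolant of $g(0)=0$ and $g(1/n)=\bar h_n$ for $n\le T$, extended as a constant beyond $1$. Then
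$$\int_0^\infty g'(u)^2\,du=T\bar h_T^2+\sum_{n=1}^{T-1}n(n+1)(\bar h_n-\bar h_{n+1})^2=\|h\|_2^2.\tag{5.1}$$
The second equality is Helmert's identity, which follows by induction on $T$ from $h_{T+1}=(T+1)\bar h_{T+1}-T\bar h_T$.

Let $M(v)\doteq\max_{0\le u\le\kappa v}g(u)$. This function is continuous and piecewise linear, with $M(0)=0$. On each piece it is either constant or equal to $g(\kappa v)$. Hence
$$\int_0^\infty M'(v)^2\,dv\le\int_0^\infty\kappa^2g'(\kappa v)^2\,dv=\kappa\|h\|_2^2.$$
Let $h'\in\mathbb R^T$ be the vector with running means $\bar h'_m=M(1/m)$. By (5.1), $\|h'\|_2^2$ is the integral of the squared derivative of the linear interpolant of $M$ at $0,1/T,\dots,1/2,1$. By Cauchy–Schwarz on each interval, interpolation does not increase this integral. So $\|h'\|_2^2\le\kappa\|h\|_2^2$.

Suppose that $(x+h,y)\in A_{n,m}$ with $n,m\le T$. Then $m\le\kappa n$, so $1/n\le\kappa/m$ and $\bar h'_m\ge g(1/n)=\bar h_n$. Therefore $\bar x_n-(\bar y_m-\bar h'_m)\ge\bar x_n+\bar h_n-\bar y_m$, which gives $(x,y-h')\in A_{n,m}$. ∎

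For Condition 2, any boundary of known level can be used. The next proposition gives an explicit one. Its proof, in Appendix A, is a two-sample version of the usual argument with geometric epochs (see, e.g., Howard et al., 2021). Let
$$\Psi(\ell)\doteq\ell+3\ln\ell+2.$$

**Proposition 5.2.** *For $\alpha\le0.05$, the boundary test defined for all $n,m\ge1$ by*
$$\frac{c(n,m)^2}{2}=\Psi\Big(\ln\frac{1+\ln w}{\alpha}\Big),\qquad w\doteq\frac{2nm}{n+m},$$
*has level at most $\alpha$.*

**Corollary 5.3.** *Every stopping rule based on a $\kappa$-balanced boundary test of level at most $\alpha$ is $G_{K,\kappa}(\alpha)$-correct. For $\alpha\le0.05$, this includes the $\kappa$-balanced Chernoff rule with $\beta(t)=\Psi\big(\ln\frac{1+\ln t}{\alpha}\big)$.*

*Proof.* The first claim follows from Lemmas 4.1 and 5.1. At the current counts of any two arms we have $w\le t$, and $\Psi$ is increasing. So this Chernoff rule is based on the test of Proposition 5.2 restricted to $m\le\kappa n$. ∎

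### 5.2 Stopping at a most-pulled arm

When $\kappa=1$, the series defining $G$ converges, and its first term dominates. The calculation is in Appendix A.

**Proposition 5.4.** *We have $G_{\infty,1}(\alpha)\le2\alpha$ for $\alpha\le0.05$, and $G_{\infty,1}(\alpha)\le\alpha+\alpha^{4/3+o(1)}$ as $\alpha\to0$.*

This gives our first main result.

**Theorem 5.5.** *Let $e(\alpha)$ be the supremum of the error over all $K$, all means, all sampling rules, and all stopping rules based on $1$-balanced boundary tests of level at most $\alpha$. Then $e(\alpha)\le2\alpha$ for $\alpha\le0.05$, and*
$$e(\alpha)=\alpha+\alpha^{4/3+o(1)}\qquad(\alpha\to0).$$
*In particular, for every $\delta\le0.1$ and every $K$, the $1$-balanced Chernoff rule is $\delta$-correct with*
$$\beta(t)=\ell+3\ln\ell+2,\qquad \ell=\ln\frac{2(1+\ln t)}{\delta}.\tag{5.2}$$

*Proof.* The upper bounds follow from Corollary 5.3 and Proposition 5.4, and (5.2) is the case $\alpha=\delta/2$.

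For the lower bound, let $\alpha$ be small, $K=3$ and $\mu=(0,0,-1)$. Set $c(1,1)=z_{\alpha-\alpha^2}$. At all other pairs with $m\le n$, use the boundary of Proposition 5.2 with level $\alpha^2$, and set $c(n,m)=\infty$ for $m>n$. This test has level at most $\alpha$. Pull the arms in rounds, and stop after the first round at the end of which some arm has beaten both others, recommending such an arm. With $b\doteq\sqrt2\,c(1,1)>1$, define the disjoint events
$$E_2\doteq\{X_{2,1}-X_{1,1}\ge b\},\qquad E_3\doteq\Big\{|X_{1,1}-X_{2,1}|<1,\ X_{3,1}-\tfrac{X_{1,1}+X_{2,1}}2\ge b+\tfrac12\Big\}.$$
On $E_3$, arm 3 is recommended after one round. The two variables that define $E_3$ are independent, and the second is $\mathcal N(-1,3/2)$. So $\mathbb P(E_3)=e^{-(1+o(1))b^2/3}=\alpha^{4/3+o(1)}$.

On $E_2$, arm 2 beats arm 1 at once. By the law of large numbers it eventually beats arm 3, so $\tau<\infty$ almost surely. Arm 1 can then be recommended only if it beats arm 2 at some $(n,m)\ne(1,1)$, which has probability at most $\alpha^2$. Thus
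$$\mathbb P\{\tau<\infty,\ \hat\imath\ne1\}\ge\alpha-2\alpha^2+\alpha^{4/3+o(1)}.$$
By Fact A.3, the left-hand side is at most $e(\alpha)$. ∎

The threshold (5.2) equals (1.1) up to a term logarithmic in (1.1). Such a term is unavoidable, already for $K=2$. Indeed, with equal means and alternating pulls, $\Lambda_{12}(2n)=(S_n)_+^2/(2n)$ for a standard Gaussian random walk $S_n$. For non-decreasing $\psi>0$, Feller's (1946) integral test says that $S_n>\sqrt n\,\psi(n)$ infinitely often, almost surely, if $\sum_n\psi(n)e^{-\psi(n)^2/2}/n=\infty$. This sum diverges when the coefficient $3$ in (5.2) is replaced by $3/2$ or less, and also for (1.1). The rule then stops almost surely under a tie, so by Fact A.3 it is not $\delta$-correct.

The check on the counts preserves almost-sure asymptotic optimality. Suppose that arm 1 is the unique best arm and $K\ge3$. The optimal proportions $\omega^*$ are positive and satisfy $(\omega_1^*)^2=\sum_{j\ne1}(\omega_j^*)^2$, and tracking gives $N_j(t)/t\to\omega_j^*$ almost surely (Garivier and Kaufmann, 2016, Section 2.2 and Proposition 9). So arm 1 is the most-pulled arm after a finite time that does not depend on $\delta$. Also, $\min_{j\ne1}\Lambda_{1j}(t)/t\to1/T^*(\mu)$, where $T^*(\mu)$ is their characteristic time. With (5.2), it follows that $\limsup_{\delta\to0}\tau/\ln(1/\delta)\le T^*(\mu)$ almost surely.

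### 5.3 Unbalanced comparisons

When $\kappa>1$, a sampling rule can select an arm that was lucky early and then let the means of its opponents settle. We show that this strategy is essentially the worst one. The resulting critical value is
$$\zeta(K,\delta,\kappa)\doteq\max\left\{\sqrt{2\ln\tfrac1\delta},\ \ \frac{\sqrt{2\kappa\ln(K/\delta)}-\sqrt{2\ln K}}{\sqrt{1+\kappa}}\right\}.$$
In this subsection $\delta\le0.1$, so that $\zeta>2$, and $s\doteq\sqrt{2\ln K}$.

**Lemma 5.6.** *If $\kappa\ge1$ and $\alpha\le\Phi(-\zeta-1)$, where $\zeta=\zeta(K,\delta,\kappa)$, then $G_{K,\kappa}(\alpha)\le\delta$.*

*Proof.* Since $G_{K,\kappa}$ is increasing, we may take $z_\alpha=\zeta+1$. Let $U\doteq\sqrt\kappa Z-\sqrt{1+\kappa}\,(\zeta+1)$ and $\Sigma(u)\doteq\sum_{k=1}^{K-1}\Phi(u)^k$, so that $G_{K,\kappa}(\alpha)=\mathbb E[\Sigma(U)]$.

For $u\le0$ we have $\Sigma(u)\le2\Phi(u)$. By Fact A.2, the event $\{U\le0\}$ thus contributes at most
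$$2\alpha\le e^{-(\zeta+1)^2/2}\le e^{-5/2}\delta.$$

For $u\ge0$, put $\bar u\doteq\min\{u,s\}$ and $v\doteq(u+\sqrt{1+\kappa}\,\zeta)/\sqrt\kappa\ge\zeta$. We claim that
$$\bar u^2-v^2\le-2\ln(1/\delta).\tag{5.3}$$
This holds at $u=0$ because $v\ge\zeta$. It holds for $u\ge s$ because then $v\ge\sqrt{2\ln(K/\delta)}$, by the second term in $\zeta$. It holds on $[0,s]$ because $u^2-v^2$ is convex in $u$ when $\kappa\ge1$.

In particular $\bar u\le v$. By Fact A.2, the identity $K=e^{s^2/2}$, and (5.3),
$$\Sigma(u)\le\min\Big\{K,\frac1{\Phi(-u)}\Big\}\le\sqrt{2\pi}\,(1+\bar u)\,e^{\bar u^2/2}\le\sqrt{2\pi}\,(1+v)\,\delta\,e^{v^2/2}.$$
The value $U=u$ corresponds to $Z=v+\sqrt{1+1/\kappa}\ge v+1$. Hence $\{U>0\}$ contributes at most
$$\delta\int_\zeta^\infty(1+v)\,e^{v^2/2-(v+1)^2/2}\,dv=\delta\,(2+\zeta)\,e^{-\zeta-1/2}\le4e^{-5/2}\delta.$$
The total is at most $5e^{-5/2}\delta<\delta$. ∎

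The lower bound applies to any stopping rule that accepts one particular kind of evidence.

**Lemma 5.7.** *Let $n\le m$ and $c>0$. Suppose that a $\delta$-correct stopping rule has always stopped by time $t$ if, for some arm $i$ and all $j\ne i$, we have $N_i(t)=n$, $N_j(t)=m$ and $\Lambda_{ij}(t)\ge c^2/2$. Then $c\ge\zeta(K,\delta,m/n)-3$.*

*Proof.* Let $\kappa\doteq m/n$, and let $E$ be the event that the stated configuration occurs. By Fact A.3, $\mathbb P(E)\le2\delta$ whenever two arms tie for the largest mean.

First take $\mu=(0,0,-R,\dots,-R)$. Pull arm 1 exactly $n$ times and every other arm $m$ times. Letting $R\to\infty$ gives $\Phi(-c)\le2\delta$. By Fact A.2, $c\ge\sqrt{2\ln(1/\delta)}-3$.

Next take $\mu=0$, and let $a\doteq(\sqrt{1+\kappa}\,c+s)/\sqrt\kappa$. Pull every arm $n$ times, and let $I$ be the smallest index with $\sqrt n\,\bar X_{I,n}\ge a$. If $I$ exists, bring every other arm to $m$ pulls. If moreover $\sqrt m\,\bar X_{j,m}\le s$ for all $j\ne I$, then
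$$\frac{\bar X_{I,n}-\bar X_{j,m}}{\sqrt{1/n+1/m}}\ge\frac{\sqrt\kappa\,a-s}{\sqrt{1+\kappa}}=c,$$
so $E$ occurs.

Let $p\doteq\Phi(-a)$ and $q\doteq\Phi(s)\ge1-1/(2K)$. The variables $\bar X_{j,n}$ and $\bar X_{j,m}$ are jointly Gaussian and positively correlated. By Slepian's inequality, $\mathbb P\{\sqrt n\bar X_{j,n}<a,\ \sqrt m\bar X_{j,m}\le s\}\ge(1-p)q$. Summing over the value of $I$,
$$2\delta\ge\sum_{i=1}^K\big((1-p)q\big)^{i-1}\,p\,q^{K-i}=q^{K-1}\big(1-(1-p)^K\big)\ge\frac{1-e^{-Kp}}2.$$
Thus $Kp\le-\ln(1-4\delta)\le7\delta$, and Fact A.2 gives $a\ge\sqrt{2\ln(K/\delta)}-3$. Substituting this in $c=(\sqrt\kappa\,a-s)/\sqrt{1+\kappa}$ shows that $c$ is at least the second term in $\zeta$ minus $3$. ∎

Together, the two lemmas give our second main result.

**Theorem 5.8.** *Let $K\ge2$, $\delta\le0.1$, $\kappa\ge1$ and $\zeta=\zeta(K,\delta,\kappa)$.*

1. *Every stopping rule based on a $\kappa$-balanced boundary test of level at most $\Phi(-\zeta-1)$ is $\delta$-correct. In particular, so is the $\kappa$-balanced Chernoff rule with*
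$$\beta(t)=\Psi\Big(\tfrac12(\zeta+3)^2+\ln(1+\ln t)\Big).$$
2. *If the $\kappa$-balanced Chernoff rule with threshold $\beta$ is $\delta$-correct, then for all integers $n\le m\le\kappa n$ and $t=n+(K-1)m$,*
$$\sqrt{2\beta(t)}\ge\zeta(K,\delta,m/n)-3.$$
*For the unrestricted Chernoff rule, this holds for all $n\le m$.*

*Proof.* The first part follows from Corollary 5.3 and Lemma 5.6. For the explicit threshold we take $\alpha=e^{-(\zeta+3)^2/2}$, which is at most $\Phi(-\zeta-1)<0.05$ by Fact A.2. The second part is Lemma 5.7. ∎

For fixed $\delta$ and $\kappa$, as $K\to\infty$,
$$\frac{\zeta^2}2=\Big(\frac{(\sqrt\kappa-1)^2}{\kappa+1}+o(1)\Big)\ln K.$$
Approximating $\kappa$ from below by fractions $m/n$, and letting $m/n$ grow for the unrestricted rule, we obtain Table 1. A mild imbalance is almost free. For example, when $\kappa=2$ we have $\zeta=\sqrt{2\ln(1/\delta)}$ for all $K\le\delta^{-13}$.

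### 5.4 Sign tests for stochastically ordered arms

Now let the rewards have arbitrary distribution functions that, after an unknown relabeling, satisfy $F_1\le F_2\le\dots\le F_K$ pointwise. This covers Bernoulli arms and every natural one-parameter exponential family.

Attach an independent uniform variable $U_{i,l}$ to each reward. Arm $i$ *wins round $l$* against arm $j$ if $(X_{i,l},U_{i,l})$ exceeds $(X_{j,l},U_{j,l})$ lexicographically. Fix integers $k_n$ such that, with probability at least $1-\alpha$, a fair coin shows fewer than $k_n$ heads in its first $n$ tosses for every $n$. Arm $i$ has beaten arm $j$ if it wins at least $k_n$ of the first $n$ rounds, for some $n\le\min\{N_i(t),N_j(t)\}$.

**Theorem 5.9.** *For every $K$ and every sampling rule, the probability that an arm other than arm 1 ever beats all the others is at most $G_{\infty,1}(\alpha)$. For $\alpha\le0.05$, it is at most $2\alpha$.*

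*Proof.* Let $F_i(x,u)\doteq(1-u)F_i(x-)+uF_i(x)$, which is lexicographically non-decreasing. The variables $V_{i,l}\doteq F_i(X_{i,l},U_{i,l})$ are i.i.d. uniform (Rüschendorf, 2009), so the $\xi_{i,l}\doteq\Phi^{-1}(V_{i,l})$ are i.i.d. standard normal. If $j<i$ and arm $i$ wins round $l$ against arm $j$, then
$$V_{i,l}\ge F_j(X_{i,l},U_{i,l})\ge V_{j,l}.$$
Let $A_{n,n}$ be the set of $(x,y)$ such that $x_l\ge y_l$ for at least $k_n$ indices $l\le n$, and let $A_{n,m}$ be empty for $m\ne n$. The event in the statement is then contained in the event of Lemma A.4. This test satisfies Condition 2 by the choice of $k_n$, and Condition 3 with $h'=h$ and $\kappa=1$. The result follows from Lemma A.4 and Proposition 5.4. ∎

## 6 Conclusion

We reduced the error of a $K$-arm stopping rule, under arbitrary adaptive sampling, to the level of a test on two reward sequences. For Gaussian arms, this determines when the union bound is needed. It can be dropped if the winner of each comparison has at least as many samples as the loser (Theorem 5.5). Otherwise a part of it is necessary, and Theorem 5.8 identifies that part for every number of arms.

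Our results concern stopping rules. They do not improve the order of the best known sample complexities, which specially designed algorithms already attain without a factor $\ln K$. We also have not optimized the lower-order terms. The coefficient of $\ln\ell$ in (5.2) is $3$, while our lower bound only excludes $3/2$ and below. For fixed $K$ and $t$ and very small $\delta$, Theorem 3.1 gives the smaller threshold.

Outside the Gaussian model, we have covered only sign tests, which are in general less efficient than likelihood-ratio tests. It would be useful to have an analogue of Theorem 5.8 for the Bernoulli likelihood ratio. There the best arm need not receive the largest optimal proportion, so the right notion of balance may be different. Identifying the best $k$ arms, where the union bound runs over $k(K-k)$ pairs, is another natural extension.

## A Proofs

We begin with three standard facts. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^T$, and set $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

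**Fact A.1.** *Let $S\subset\mathbb R^T$ be a Borel set.*

1. *For every $h\in\mathbb R^T$, $\Phi^{-1}(\gamma(S+h))\le\Phi^{-1}(\gamma(S))+\|h\|_2$.*
2. *If $\gamma(S)\ge\Phi(z)$ and $d>0$, then $\gamma\{x:\operatorname{dist}(x,S)\le d\}\ge\Phi(z+d)$.*

The first item is the Neyman–Pearson lemma for a Gaussian shift. The second is the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978).

**Fact A.2.** *The hazard rate $H(u)\doteq\phi(u)/\Phi(-u)$ is convex, with $H(0)=\sqrt{2/\pi}$ and $0<H'<1$ (Sampford, 1953). For $u\ge0$,*
$$\frac{\phi(u)}{1+u}\le\Phi(-u)\le\frac12e^{-u^2/2},\qquad \Phi(-u)\ge e^{-(u+2)^2/2},\qquad\Phi(-u)\ge20\,e^{-(u+3)^2/2}.$$

The last two inequalities follow from $\Phi(-u)\ge\phi(u+1)$.

**Fact A.3.** *Suppose that an algorithm has error at most $\delta$ for every $\mu$. If $\mu_i=\max_j\mu_j$, then $\mathbb P\{\tau<\infty,\ \hat\imath\ne i\}\le\delta$. If two arms tie for the largest mean, then $\mathbb P\{\tau<\infty\}\le2\delta$.*

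*Proof.* The event $\{\tau\le T,\ \hat\imath\ne i\}$ depends only on the first $T$ rewards of each arm and on the algorithm's own randomness. Its probability is therefore continuous in $\mu$. After any increase of $\mu_i$, this event is an error, so its probability is at most $\delta$. Let the increase tend to zero, and then let $T\to\infty$. For the second claim, add the bounds for the two tied arms. ∎

The next lemma is the core of the reduction. For tests that depend only on $x-y$, its moment bound (A.2) is a case of Borell's (1985) rearrangement theorem. The Lipschitz property of $\Phi^{-1}$ composed with a Gaussian average is familiar from Bakry and Ledoux (1996). Condition 3 gives the same property for tests that compare samples of different sizes.

**Lemma A.4.** *Under Conditions 2 and 3,*
$$\mathbb P\big\{\exists\,i\in\{2,\dots,K\}:\ (\xi_i,\xi_j)\in A\text{ for all }j<i\big\}\le G_{K,\kappa}(\alpha).\tag{A.1}$$

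*Proof.* Given $\xi_i$, the events $\{(\xi_i,\xi_j)\in A\}$ for $j<i$ are independent, and each has probability $r(\xi_i)$. So the left-hand side of (A.1) is at most $\sum_{k=1}^{K-1}\mathbb E[r(\xi)^k]$. With $b\doteq\sqrt{1+\kappa}\,z_\alpha$, it suffices to show that for every $k\ge1$,
$$\mathbb E[r(\xi)^k]\le\mathbb E\big[\Phi(\sqrt\kappa Z-b)^k\big].\tag{A.2}$$
Since $A^T$ increases to $A$, monotone convergence lets us replace $A$ by $A^T$. Thus $\xi\sim\gamma$, $r(x)=\gamma(S_x)$ with $S_x\doteq\{y:(x,y)\in A^T\}$, and $\mathbb E[r(\xi)]\le\alpha$.

Let $f\doteq\Phi^{-1}\circ r$. Condition 3 gives $S_{x+h}\subset S_x+h'$. By the first item of Fact A.1,
$$f(x+h)\le f(x)+\sqrt\kappa\,\|h\|_2\qquad\text{for all }x,h.$$
If $f$ takes the value $-\infty$, then $r\equiv0$ and (A.2) is trivial. If $f$ takes the value $+\infty$, then $r\equiv1$, which contradicts $\alpha<1$. So we may assume that $f$ is finite and $\sqrt\kappa$-Lipschitz.

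Let $Q(z)\doteq\inf\{a:\gamma\{f\le a\}\ge\Phi(z)\}$. Then $Q$ is non-decreasing, and $Q(Z)$ has the law of $f(\xi)$. The set $\{f\le Q(z)\}$ has measure at least $\Phi(z)$, and every point within distance $d$ of it satisfies $f\le Q(z)+\sqrt\kappa\,d$. By the second item of Fact A.1,
$$Q(z+d)\le Q(z)+\sqrt\kappa\,d\qquad(d>0).$$
Hence $\sqrt\kappa z-b-Q(z)$ is non-decreasing in $z$. It follows that there is $z_0\in[-\infty,\infty]$ such that
$$D(z)\doteq\Phi(\sqrt\kappa z-b)-\Phi(Q(z))$$
is non-positive for $z<z_0$ and non-negative for $z>z_0$. Also,
$$\mathbb E[D(Z)]=\Phi\big(-b/\sqrt{1+\kappa}\big)-\mathbb E[r(\xi)]=\alpha-\mathbb E[r(\xi)]\ge0.$$

Finally, write $\Phi(\sqrt\kappa z-b)^k-\Phi(Q(z))^k=D(z)P(z)$, where
$$P(z)\doteq\sum_{l=0}^{k-1}\Phi(\sqrt\kappa z-b)^l\,\Phi(Q(z))^{k-1-l}.$$
The function $P$ is non-negative, bounded and non-decreasing, and we define $P(\pm\infty)$ as its limits. Then $D(z)(P(z)-P(z_0))\ge0$ for all $z$. So $\mathbb E[D(Z)P(Z)]\ge P(z_0)\,\mathbb E[D(Z)]\ge0$, which is (A.2). ∎

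**Proof of Lemma 4.1.** Relabel the arms so that $\mu_1\ge\dots\ge\mu_K$, and write $X_i=\xi_i+\mu_i\mathbf 1$. If the rule errs with $\hat\imath=i$, then $i\ge2$ and $(X_i,X_j)\in A$ for all $j<i$. Since $\mu_i\le\mu_j$, Condition 1 gives $(\xi_i,\xi_j)\in A$ for all $j<i$. Thus an error implies the event in (A.1), which does not involve the sampling rule. The result follows from Lemma A.4. ∎

**Proof of Proposition 5.2.** We have $\operatorname{Cov}(\bar\xi_n,\bar\xi_{n'})=\min\{1/n,1/n'\}$. So we may write $\bar\xi_n=W(1/n)$ and $-\bar\xi'_m=W'(1/m)$ for independent standard Brownian motions $W$ and $W'$. For $\lambda>0$, let
$$S_\lambda\doteq\sup_{u\ge0}\Big(\lambda W(u)-\frac{\lambda^2u}2\Big)+\sup_{v\ge0}\Big(\lambda W'(v)-\frac{\lambda^2v}2\Big).$$
The two suprema are independent standard exponential variables, so $\mathbb P\{S_\lambda\ge x\}=(1+x)e^{-x}$ for $x\ge0$.

Since $w\ge1$, every pair $(n,m)$ lies in an epoch $\{e^k\le w<e^{k+1}\}$ with $k\ge0$. Let $\ell_k\doteq\ln((1+k)/\alpha)$, $\beta_k\doteq\Psi(\ell_k)$ and $\sigma\doteq\sqrt{1/n+1/m}=\sqrt{2/w}$. If the test rejects at a pair in epoch $k$, then $W(1/n)+W'(1/m)\ge\sigma\sqrt{2\beta_k}$. Hence, for every $\lambda$,
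$$S_\lambda\ge\lambda\sigma\sqrt{2\beta_k}-\frac{\lambda^2\sigma^2}2=\beta_k-\beta_k\Big(\frac{\lambda\sigma}{\sqrt{2\beta_k}}-1\Big)^2.$$
The right-hand side is at least $\beta_k-1$ if $\lambda\sigma/\sqrt{2\beta_k}\in[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\doteq\beta_k^{-1/2}$. For a given $\lambda$, this covers an interval of values of $\ln\sigma$ of length $\ln\frac{1+\varepsilon}{1-\varepsilon}\ge2\varepsilon$. Within an epoch, $\ln\sigma$ ranges over an interval of length $1/2$. So $J_k\doteq\lceil\sqrt{\beta_k}/4\rceil$ values of $\lambda$ cover the epoch, and the probability of a rejection in it is at most
$$J_k\beta_ke^{1-\beta_k}=\frac{\alpha}{e}\cdot\frac{J_k\beta_k}{(1+k)\,\ell_k^3}.$$

We claim that $J_k\beta_k\le1.7\,\ell_k^{3/2}$. Note that $\ell_k\ge\ln20>2.99$. If $\beta_k\le16$, then $J_k=1$, and $\Psi(\ell)/\ell^{3/2}$ is decreasing on $[2.99,\infty)$ with initial value below $1.7$. If $\beta_k>16$, then $\ell_k>7$, so $\beta_k\le2.2\,\ell_k$. In this case also $J_k\le\sqrt{\beta_k}/2$, and $2.2^{3/2}/2<1.7$.

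Comparing the sum over epochs with an integral, the level is at most
$$\frac{1.7\,\alpha}e\sum_{k\ge0}\frac1{(1+k)\,\ell_k^{3/2}}\le\frac{1.7\,\alpha}e\Big(\ell_0^{-3/2}+2\ell_0^{-1/2}\Big)\le\frac{1.7\cdot1.36}{e}\,\alpha<\alpha.\qquad∎$$

**Proof of Proposition 5.4.** Let $b\doteq\sqrt2\,z_\alpha$ and $\eta\doteq\sqrt{2/\pi}\in(0.79,0.8)$. Summing the geometric series and substituting $u=Z-b$ gives
$$G_{\infty,1}(\alpha)=e^{-b^2/2}\int\frac{e^{-bu}\phi(u)\Phi(u)}{\Phi(-u)}\,du,\qquad \alpha=e^{-b^2/2}\int e^{-bu}\phi(u)\Phi(u)\,du.\tag{A.3}$$
Therefore $G_{\infty,1}(\alpha)-\alpha=e^{-b^2/2}(I_++I_-)$, where $I_+$ and $I_-$ are the integrals of $e^{-bu}H(u)\Phi(u)^2$ over $u\ge0$ and $u\le0$.

Log-concavity of $\Phi$ gives $\Phi(u)\le\frac12e^{\eta u}$ for all $u$. For $u\ge0$ we also have $H(u)\le\eta+u$ and $\Phi^2\le\Phi$. So, for $b\ge2.32$,
$$I_+\le\frac12\Big(\frac{\eta}{b-\eta}+\frac1{(b-\eta)^2}\Big)\le\frac12\Big(\frac{0.8}{1.52}+\frac1{1.52^2}\Big)\le0.48.\tag{A.4}$$

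By (A.3), $G_{\infty,1}(\alpha)/\alpha$ is the mean of the increasing function $1/\Phi(-u)$ under the density proportional to $e^{-bu}\phi(u)\Phi(u)$. This family of densities is stochastically decreasing in $b$, so the ratio is non-decreasing in $\alpha$. It therefore suffices to prove the first claim at $\alpha=0.05$, where $2.32\le b\le2.33<3\eta$.

The function $\ln(\Phi(u)/\Phi(-u))$ vanishes at $0$. Its derivative is $H(-u)+H(u)$, which is at least $2\eta$ by convexity of $H$. Hence $\Phi(u)/\Phi(-u)\le e^{2\eta u}$ for $u\le0$, and
$$I_-\le\frac12\int_{-\infty}^0e^{(3\eta-b)u}\phi(u)\,du\le\frac14.$$
Together with (A.4), this gives $G_{\infty,1}(0.05)-0.05\le0.73\,e^{-2.32^2/2}<0.0496$, which proves the first claim.

For the second claim, Fact A.2 gives $\Phi(u)^2/\Phi(-u)\le\frac12e^{-u^2}$ for $u\le0$. Thus
$$e^{-b^2/2}I_-\le\tfrac12\,\mathbb E\big[e^{-(Z-b)^2}\big]=\frac{e^{-b^2/3}}{2\sqrt3}.$$
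With (A.4), we get $G_{\infty,1}(\alpha)-\alpha=O(e^{-b^2/3})$. Since $b^2=(4+o(1))\ln(1/\alpha)$, this is at most $\alpha^{4/3+o(1)}$. ∎
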